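\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}
\usepackage{cleveref,enumerate}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\Alt}{Alt}

\begin{document}
\title{Conditional automatic complexity\\ and its inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kjos-Hanssen (2023) introduced the conditional automatic complexity $A_N(x\mid y)$ and proved a chain inequality for it. We ask what other laws relate the conditional complexities of tracks formed from $k$ words. When each condition contains at least one of the words, three elementary laws generate all linear inequalities between the logarithms. Indeed, every integer table that obeys these laws, and whose entries are $1$ or greater than $2^k$, is attained exactly. Binary words attain every table obeying the laws up to a factor $1+\epsilon$ and an additive constant. Consequently, every finite metric space embeds with distortion $1+\epsilon$ in the automatic Jaccard metric on binary words of some length.

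Unconditional complexity does obey a further law: if each pair among three words has complexity at most $q$, then the triple has complexity $O(q^{3/2}\log 2q)$. The exponent is optimal, and relative to a fourth word it becomes $2$.
\end{abstract}

\section{Introduction}

This article asks which tables of numbers occur as the conditional automatic complexities of a tuple of words. For Shannon entropy and Kolmogorov complexity, the corresponding question is the subject of information inequalities. Hammer, Romashchenko, Shen, and Vereshchagin (2000) \cite{HRSV} showed that those two measures satisfy the same linear inequalities, and Mat\'u\v{s} (2007) \cite{Matus} showed that no finite list generates them, even for four variables.

Automatic complexity is due to Shallit and Wang (2001) \cite{SW}, and its nondeterministic form $A_N$ to Hyde and Kjos-Hanssen (2015) \cite{HK}. Kjos-Hanssen (2023) \cite{KH} defined the conditional version and built metrics from it. He proved that $A_N(x\# y)\le A_N(x\mid y)A_N(y)$ and that symmetry of information can fail. We know of no work on whether there are further inequalities.

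\begin{definition}[{\cite{HK,KH}}]
Let $x,y$ be words of the same length. Consider NFAs in which each edge carries an input letter and an output letter, and regard a walk as a sequence of edges. A \emph{witness} for $x$ given $y$ is such an NFA in which exactly one accepting walk has input $y$, and that walk has output $x$. The least number of states of a witness is $A_N(x\mid y)$. For constant $y$ this is the unconditional complexity $A_N(x)$.
\end{definition}

The \emph{track} $x\# y$ is the word of pairs of corresponding letters of $x$ and $y$. Fix $k\ge2$ and let $[k]=\{1,\dots,k\}$. For words $x_1,\dots,x_k$ of equal length and $S\subseteq[k]$, let $x_S$ be the track of the words $x_i$, $i\in S$. Logarithms are to base $2$.

\begin{definition}\label{def:table}
A \emph{table} assigns a real number $F(S\mid T)\ge1$ to each pair of \emph{nonempty} sets $S,T\subseteq[k]$. It is \emph{admissible} if for all nonempty $S,T,U$,
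\begin{align}
F(S\mid T)&=1\quad\text{if }S\subseteq T,\label{ax:r}\\
F(S\cup U\mid T\cup U)&\le F(S\mid T),\label{ax:a}\\
F(S\mid T)&\le F(S\mid U)\,F(U\mid T).\label{ax:t}
\end{align}
\end{definition}

The table $A_N(x_S\mid x_T)$ is always admissible. One state suffices to project onto some of the coordinates, which gives \eqref{ax:r}. Extra coordinates can be copied from input to output, which gives \eqref{ax:a}. The product construction of \cite{KH}, which feeds the output of one witness to another, gives \eqref{ax:t}. Our main results are two converses.

\begin{theorem}\label{thm:exact}
Let $F$ be a table of integers, each either $1$ or greater than $2^k$. Then $F$ is admissible if and only if there are words $x_1,\dots,x_k$ with
\[
A_N(x_S\mid x_T)=F(S\mid T)\quad\text{for all nonempty }S,T\subseteq[k].
\]
An alphabet of $2^{2k+1}$ letters suffices.
\end{theorem}

\begin{theorem}\label{thm:binary}
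For each $k$ and $\epsilon>0$ there is a constant $C$ such that for every admissible table $F$ there are $n$ and $x_1,\dots,x_k\in0\{0,1\}^{n-1}$ with
\[
F(S\mid T)\le A_N(x_S\mid x_T)\le(1+\epsilon)F(S\mid T)+C
\]
for all nonempty $S,T\subseteq[k]$.
\end{theorem}

The words we construct are very long compared to the entries of $F$. In \Cref{sec:bearing} we use them to determine all linear inequalities with nonempty conditions, and to embed arbitrary finite metric spaces.

The requirement $T\ne\emptyset$ cannot be dropped, because of the following law.

\begin{theorem}\label{thm:triangle}
There is an absolute constant $C$ such that for words $x,y,z$ of equal length, over any alphabets, if $A_N(x\#y)$, $A_N(x\#z)$ and $A_N(y\#z)$ are at most $q$, then
\[
A_N(x\#y\#z)\le Cq^{3/2}\log(2q).
\]
\end{theorem}

In logarithmic form, \eqref{ax:r}--\eqref{ax:t} are Armstrong's axioms for functional dependence \cite{Armstrong} with costs attached. Naumov and Tao (2015) \cite{NT} proved them complete for a semantics in which an agent buys attributes of a database. The closest result in complexity theory that we know is by Drucker (2009) \cite{Drucker}: every monotone subadditive set function that vanishes only at $\emptyset$ is, after scaling and up to a factor $1\pm\epsilon$, the joint decision tree complexity of a family of Boolean functions.

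We use an idea from each. The closure argument in \Cref{lem:fool} is that of Naumov and Tao, and our legal pairs are a conditional form of Drucker's keys hidden in bins. The additional work here is to obtain unscaled values, and to prove lower bounds against nondeterministic automata that need to succeed on just one input.

\section{Closed walks and legal pairs}

We first show that success on one well-chosen input forces correct behavior on many others.

Let $\mathcal B$ be a finite nonempty set of \emph{blocks}, each a track of $k$ nonempty words over a fixed finite alphabet. A sequence $w\in\mathcal B^*$ gives a track of $k$ words by concatenation. We write $w_S$ for its projection onto the coordinates in $S$.

\begin{lemma}\label{lem:closed}
For each $q_0$ there is a sequence $W\in\mathcal B^*$, containing every block, with the following property. For all nonempty $S,T\subseteq[k]$, every witness for $W_S$ given $W_T$ with at most $q_0$ states has a state $s$ such that
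\begin{enumerate}[(i)]
\item some closed walk at $s$ has input $W_T$ and output $W_S$; and
\item for every $w\in\mathcal B^*$, every closed walk at $s$ with input $w_T$ has output $w_S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Up to renaming states, there are finitely many triples $(S,T,M)$ where $M$ is an NFA over the relevant alphabets with at most $q_0$ states. For such a triple, let $R(w)$ be the set of pairs of states joined by a walk with input $w_T$. Let $R'(w)$ be the set of pairs joined by a walk with input $w_T$ and output different from $w_S$. In terms of composition of relations,
\[
R(uv)=R(u)R(v),\qquad R'(uv)=R'(u)R(v)\cup R(u)R'(v).
\]
Write $u\equiv v$ if $R(u)=R(v)$ and $R'(u)=R'(v)$ for every triple. This is a congruence on $\mathcal B^*$ whose quotient $\mathcal M$ is a finite monoid.

We use the standard minimal idempotent argument. Every element of $\mathcal M$ has an idempotent power. Among the sequences $W$ that contain every block and whose class $\eta$ is idempotent, choose one with $\abs{\eta\mathcal M\eta}$ least. Given $w$, take $r\ge1$ such that the class $\eta'$ of $(WwW)^r$ is idempotent. Then $\eta'\mathcal M\eta'\subseteq\eta\mathcal M\eta$, with equality by minimality. Both $\eta$ and $\eta'$ are identity elements of this monoid, so
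\begin{equation}\label{eq:absorb}
(WwW)^r\equiv W.
\end{equation}

Now let $M$ be a witness whose accepting walk goes from $a$ to $b$. Then $(a,b)\in R(W)\setminus R'(W)$. Since $W\equiv W^{q_0+2}$, some walk from $a$ to $b$ reads $q_0+2$ copies of $W_T$. A state $s$ occurs twice among the $q_0+1$ states between copies. By idempotence, $(a,s)$, $(s,s)$ and $(s,b)$ all belong to $R(W)$.

If $(s,s)\in R'(w)$ for some $w$, then \eqref{eq:absorb} gives
\[
(a,b)\in R'\bigl(W(WwW)^rW\bigr)=R'(W),
\]
a contradiction. This proves (ii). Since $(s,s)\in R(W)$, (i) follows.\qed
\end{proof}

Next we describe the information that a block will carry. Let $F$ be admissible, and let $E$ be the set of all pairs $e=(S_e,T_e)$ of nonempty subsets of $[k]$. Write $F(e)=F(S_e\mid T_e)$. A set $X\subseteq[k]$ is \emph{$e$-closed} if $T_e\subseteq X$ implies $S_e\subseteq X$.

Fix a bijection $\kappa$ from the subsets of $[k]$ to $\{0,\dots,2^k-1\}$ with $\kappa([k])=0$. The \emph{tags} of $X$ are
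\[
t_i(X)=\begin{cases}0&\text{if }i\in X,\\ \kappa(X)&\text{if }i\notin X,\end{cases}
\qquad t_S(X)=(t_i(X))_{i\in S}.
\]
Thus $t_S(X)=0$ if and only if $S\subseteq X$.

\begin{definition}
Suppose each $e\in E$ has an integer \emph{size} $m_e$, which is $1$ or at least $2^k$. Let $h\in\prod_{e\in E}\{0,\dots,m_e-1\}$ and $X\subseteq[k]$. The pair $(h,X)$ is \emph{legal} if for every $e$, either $h_e=\kappa(X)$, or $h_e=0$ and $X$ is $e$-closed.
\end{definition}

For example, $(0,[k])$ is legal. In our blocks, keeping track of $h_e$ will cost a factor $m_e$ in the number of states. The next two lemmas say that this coordinate suffices for the task $e$, and that no set of coordinates costing less than $F(e)$ does.

\begin{lemma}\label{lem:decode}
For legal $(h,X)$, the tuple $t_{S_e}(X)$ is determined by $h_e$ and $t_{T_e}(X)$.
\end{lemma}
\begin{proof}
If $h_e$ or an entry of $t_{T_e}(X)$ is nonzero, then it equals $\kappa(X)$ and determines $X$. Otherwise $T_e\subseteq X$, and $X$ is $e$-closed under either alternative in the definition. Hence $t_{S_e}(X)=0$.\qed
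\end{proof}

\begin{lemma}\label{lem:fool}
Let $D\subseteq E$ contain every $e$ with $m_e=1$, and suppose that $\prod_{e\in D}F(e)<F(S\mid T)$. Then there is a legal pair $(h,X)$ such that $h_e=0$ for all $e\in D$, $t_T(X)=0$, and $t_S(X)\ne0$.
\end{lemma}
\begin{proof}
Let $X_0=T$. As long as $X_j$ fails to be $e$-closed for some $e\in D$, put $X_{j+1}=X_j\cup S_e$. By \eqref{ax:a} with $U=X_j$, we have $F(X_{j+1}\mid X_j)\le F(e)$. No $e$ is used twice, so by \eqref{ax:r} and \eqref{ax:t} the final set $X$ satisfies
\[
F(X\mid T)\le\prod_{e\in D}F(e)<F(S\mid T).
\]
If $S\subseteq X$, then \eqref{ax:r} and \eqref{ax:t} would give $F(S\mid T)\le F(X\mid T)$. So $S\not\subseteq X$, while $T\subseteq X$. Put $h_e=0$ for $e\in D$ and $h_e=\kappa(X)$ for $e\notin D$.\qed
\end{proof}

\section{Realization by binary words}

Over a binary alphabet we encode $h$ in the length of a run of zeros.

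\paragraph{Proof of \Cref{thm:binary}.}
By the prime number theorem there is $t_0\ge2^k$ such that $[t,(1+\epsilon)t]$ contains at least $\abs E$ primes whenever $t\ge t_0$. We may therefore choose the sizes $m_e$ to be distinct primes with
\[
\max\{F(e),t_0\}\le m_e\le(1+\epsilon)\max\{F(e),t_0\}.
\]
Let $P=\prod_e m_e$ and $h(\ell)=(\ell\bmod m_e)_{e\in E}$. For each $1\le\ell\le P+P^2$ and each $X$ with $(h(\ell),X)$ legal, let $\mathcal B$ contain the block $B(\ell,X)$ whose $i$th word is
\[
0^\ell\,1\,\langle t_i(X)\rangle,
\]
where $\langle t\rangle$ is $t$ written with $k$ bits. Take $W$ from \Cref{lem:closed} with $q_0=P$, and let $x_i=W_{\{i\}}$.

\emph{Upper bound.} Fix $e$. Start with a cycle on the residues modulo $m_e$, whose edges have all-zero input and output. The state $0$ is the initial state and the only final state. For each distinct triple $(h_e,t_{T_e}(X),t_{S_e}(X))$ arising from a legal pair, add a path from $h_e$ to $0$ with $k$ new interior states. This path reads the words $1\langle t_i(X)\rangle$, $i\in T_e$, and writes those with $i\in S_e$. There are at most $2^{k+1}$ triples.

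A walk that begins a block at $0$ must follow the cycle to $h_e(\ell)$ and then take a path with the right input. By \Cref{lem:decode} there is exactly one such path. It has the right output and ends at $0$. Thus we have a witness, for every sequence of blocks, with at most $m_e+k2^{k+1}$ states.

\emph{Lower bound.} Suppose a witness for $x_S$ given $x_T$ has $q<F(S\mid T)\le P$ states. Take the closed walk in \Cref{lem:closed}(i), and an occurrence of $B(P,[k])$ in $W$. While reading the initial $P$ zeros of this block, the walk traverses a closed subwalk of some length $c$ with $1\le c\le q$. Let $D$ be the set of those $e$ for which $m_e$ divides $c$. Then
\[
\prod_{e\in D}F(e)\le\prod_{e\in D}m_e\le c<F(S\mid T).
\]
Let $(h,X)$ be given by \Cref{lem:fool}. By the Chinese remainder theorem there is $0\le j<P$ with $jc\equiv h_e\pmod{m_e}$ for all $e\notin D$. For $e\in D$ both sides are $0$ modulo $m_e$. Hence $h(P+jc)=h$, and $B(P+jc,X)\in\mathcal B$.

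Let $w$ be $W$ with the chosen block replaced by $B(P+jc,X)$, and insert $j$ further copies of the closed subwalk. Since $t_T(X)=0$, the resulting closed walk has input $w_T$. It still writes zero tags in this block, whereas $t_S(X)\ne0$. This contradicts \Cref{lem:closed}(ii).\qed

\section{Exact realization}

To attain values that are not distinct primes, we replace cyclic groups by alternating groups. The next lemma plays the role of the Chinese remainder theorem. Bounds of this kind are familiar in group theory (compare \cite[Section 5.2]{KL}); a proof is included in the Appendix.

\begin{lemma}\label{lem:group}
Let a finite product of groups $G_e=\Alt(m_e)$, $m_e\ge5$, act transitively on a set $\Omega$. If $D$ is the set of those $e$ for which $G_e$ acts nontrivially, then $\abs\Omega\ge\prod_{e\in D}m_e$.
\end{lemma}

\paragraph{Proof of \Cref{thm:exact}.}
We have seen that admissibility is necessary. Let $F$ be admissible and put $m_e=F(e)$, so that $m_e=1$ or $m_e\ge5$. Let $G_e=\Alt(m_e)$ act on the right on $\{0,\dots,m_e-1\}$, and let $G=\prod_eG_e$ act coordinatewise. Each factor is generated by two elements, so $G$ has a nonempty generating set $\Gamma$ with $\abs\Gamma\le2\abs E$. Our alphabet is the disjoint union of $\Gamma$ and $\{0,\dots,2^k-1\}$. It has at most $2(2^k-1)^2+2^k\le2^{2k+1}$ letters.

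For $u\in\Gamma^*$, let $\bar u\in G$ be the product of its letters. Choose a nonempty $v\in\Gamma^*$ with $\bar v=1$ such that every element of $G$ is the product of some prefix of $v$. Let $q_0=\max_em_e$. For each $u$ with $\abs u\le q_0(\abs v+\abs G)$ and each $X$ with $(0\cdot\bar u,X)$ legal, let $\mathcal B$ contain the block $B(u,X)$ whose $i$th word is $u\,t_i(X)$. Take $W$ from \Cref{lem:closed}, and let $x_i=W_{\{i\}}$.

\emph{Upper bound.} For the pair $e$, use the states $0,\dots,m_e-1$, with $0$ initial and final. On a letter $g\in\Gamma$, write $g$ in each output coordinate and move according to the $e$th component of $g$. On a tuple of tags, write the tuple determined by \Cref{lem:decode} and return to $0$. This automaton is deterministic on its input, so it is a witness.

\emph{Lower bound.} Suppose a witness for $x_S$ given $x_T$ has $q<F(S\mid T)$ states. Say that a walk \emph{reads} $u\in\Gamma^*$ if its input is $u$ in every coordinate. Take the closed walk in \Cref{lem:closed}(i), and an occurrence of $B(v^{q_0},[k])$ in $W$. Among the $q_0+1$ states at the boundaries of the copies of $v$, some state $r$ occurs twice. So a closed walk $\gamma$ at $r$ reads $v^j$ for some $j\ge1$. Let
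\[
H=\{\bar u: u\in\Gamma^*\text{ is read by a closed walk at }r\}.
\]
This is a submonoid of a finite group, hence a subgroup.

Suppose that $\gamma$ is in the same state after the prefixes $u_1$ and $u_2$ of $v^j$, and write $v^j=u_1u_3$. Then a closed walk at $r$ reads $u_2u_3$, so $\bar u_2\bar u_1^{-1}\in H$. Every element of $G$ is the product of a prefix, so $H$ has at most $q$ right cosets.

The normal subgroup $G_e$ acts trivially on these cosets if and only if $G_e\subseteq H$. Put $D=\{e: m_e=1\text{ or }G_e\not\subseteq H\}$. By \Cref{lem:group},
\[
\prod_{e\in D}F(e)\le q<F(S\mid T).
\]
Let $(h,X)$ be given by \Cref{lem:fool}. Since $H$ contains the transitive group $G_e$ for each $e\notin D$, some $g\in H$ satisfies $0\cdot g=h$. Take a shortest closed walk at $r$ that reads a word $u$ with $\bar u=g$. It repeats no pair (state, product so far), so $\abs u\le q\abs G$.

Insert this walk at one of the two visits to $r$, say after $v^a$. The word $v^auv^{q_0-a}$ has product $g$, so $B(v^auv^{q_0-a},X)\in\mathcal B$. Let $w$ be $W$ with the chosen block replaced by this one. The new closed walk has input $w_T$, since $t_T(X)=0$. It writes zero tags in this block, whereas $t_S(X)\ne0$. This contradicts \Cref{lem:closed}(ii).\qed

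\begin{remark}
\Cref{lem:closed} uses only that there is an accepting walk with input $W_T$ and that all such walks have output $W_S$. So the realizations in both theorems also hold for the exact-acceptance complexity $A_{Ne}(x\mid y)$ considered in \cite{KH}.
\end{remark}

\section{Bearing on inequalities and metrics}\label{sec:bearing}

By the \emph{basic inequalities} we mean $\log F(e)\ge0$ together with the logarithmic forms of \eqref{ax:r}--\eqref{ax:t}, where \eqref{ax:r} is read as $\log F(S\mid T)\le0$.

\begin{corollary}\label{cor:linear}
Let $\lambda_e$, $e\in E$, be real numbers. For words $x_1,\dots,x_k$, write $a_e=\log A_N(x_{S_e}\mid x_{T_e})$. The following are equivalent.
\begin{enumerate}
\item $\sum_e\lambda_ea_e\ge0$ for all words over all alphabets.
\item For each $\delta>0$ there is a $C$ such that $\sum_e\lambda_ea_e\ge-\delta\max_ea_e-C$ for all binary words.
\item $\sum_e\lambda_e\log F(e)\ge0$ is a nonnegative combination of basic inequalities.
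\end{enumerate}
\end{corollary}
\begin{proof}
Clearly (3) implies (1), and (1) implies (2). If (3) fails, Farkas' lemma gives an admissible $F$ with $\sum_e\lambda_e\log F(e)<0$. The table $F^t$ is admissible for each $t>0$, so \Cref{thm:binary} gives binary words with $a_e=t\log F(e)+O(1)$. For small $\delta$, letting $t\to\infty$ contradicts (2).\qed
\end{proof}

Kjos-Hanssen \cite{KH} proved that
\begin{align*}
J^{\mathrm{num}}(x,y)&=\log\bigl(A_N(x\mid y)A_N(y\mid x)\bigr),\\
J(x,y)&=\frac{J^{\mathrm{num}}(x,y)}{J^{\mathrm{num}}(x,y)+\log\bigl(A_N(x)A_N(y)/A_N(x\#y)\bigr)}
\end{align*}
are metrics on $0\{0,1\}^{n-1}$. For the information distance based on Kolmogorov complexity, Hutter (2025) \cite{Hutter} asked which finite metric spaces embed after scaling; see also Hou (2026) \cite{Hou}. In the automatic setting, all of them do.

\begin{theorem}\label{thm:metric}
Let $d$ be a metric on $[k]$ and let $\epsilon>0$.
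\begin{enumerate}
\item If $d$ takes rational values, there are $\lambda>0$ and words over $2^{2k+1}$ letters with $J^{\mathrm{num}}(x_i,x_j)=\lambda d(i,j)$ for all $i,j$.
\item For each sufficiently large $\lambda$, there are $n$ and words in $0\{0,1\}^{n-1}$ with $\lambda d(i,j)\le J^{\mathrm{num}}(x_i,x_j)\le\lambda d(i,j)+\epsilon$ for all $i,j$.
\item There are $\mu>0$, $n$, and words in $0\{0,1\}^{n-1}$ with $\mu d(i,j)\le J(x_i,x_j)\le(1+\epsilon)\mu d(i,j)$ for all $i,j$.
\end{enumerate}
\end{theorem}
\begin{proof}
The directed Hausdorff distance $d(S,T)=\max_{i\in S}\min_{j\in T}d(i,j)$ vanishes for $S\subseteq T$, does not increase when $U$ is added to both sets, and satisfies the triangle inequality. So $F(S\mid T)=N^{d(S,T)}$ is admissible for $N\ge1$.

For (1), scale $d$ to have integer values and apply \Cref{thm:exact} with $N=2^k+1$. For (2), apply \Cref{thm:binary} with $N=2^{\lambda/2}$ and a sufficiently small error parameter.

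For (3), start with the words from (2). Append blocks $B(P,[k])$ and $B(2P,[k])$ in the order given by a long prefix of the Thue--Morse word. The upper bounds in the proof of \Cref{thm:binary} hold for every sequence of blocks. The lower bounds persist too, since a witness for a pair of words becomes a witness for a pair of prefixes when we change its final state. So the estimates in (2) still hold.

In the appended suffix, runs of zeros have bounded length, and the sequence of distances between consecutive ones is cubefree. Hence each extended word $x_i$ is $\rho$th-powerfree for some $\rho$ independent of the total length $n$. Such a word has $A_N(x_i)\ge(n+1)/\rho$, and $A_N(x_i)\le A_N(x_i\#x_j)\le n+1$ \cite{KH}. All the denominators in $J$ are therefore $\log n+O(1)$ as $n\to\infty$. Taking first $\lambda$ and then $n$ large gives (3).\qed
\end{proof}

The $m$-dimensional Hamming cube requires distortion $\sqrt m$ in Hilbert space (Enflo \cite{Enflo}). Hence the Euclidean distortion of $J$, and of $J^{\mathrm{num}}$, is unbounded as $n$ varies.

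\section{An inequality that does not relativize}

We turn to \Cref{thm:triangle}. Let $q$ be a positive integer and put $Q=\lceil q^{3/2}\rceil$. The next lemma uses the technique of rearranging loops in a unique accepting walk, from \cite{SW,HK,KHinc}. Intervals are sets of consecutive positions.

\begin{lemma}\label{lem:runs}
If $\abs w=n$ and $A_N(w)\le q$, then at least one of the following holds.
\begin{enumerate}[(a)]
\item On some interval omitting at most $3Q$ positions, $w$ has a period at most $q$.
\item On two disjoint nonempty intervals, together omitting at most $2q$ positions, $w$ has periods $c,c'\le q$ respectively, where $\lcm(c,c')\ge(n-2q)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the unique accepting walk of length $n$. Suppose a state is visited at least three times. Two consecutive first-return walks at that state can be exchanged, so by uniqueness they are equal. This common return walk is a simple cycle, since otherwise a shorter closed subwalk could be moved from one copy to the next.

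Call a subwalk a \emph{run} if it follows a simple cycle for at least two full laps and cannot be extended in either direction along that cycle. By the previous paragraph, every state visited three times belongs to a run, and the states of a run are visited only during that run. Two runs sharing a state would thus share a lap and be equal. So distinct runs have disjoint sets of states. An edge of the walk outside the runs either follows the end of a run or starts at a state visited at most twice, belonging to no run. Hence at most $2q$ positions lie outside the runs.

Let the $r$ runs have lengths $L_j$ and cycle lengths $c_j$, so $\sum_jc_j\le q$. Put $l_j=\lfloor L_j/c_j\rfloor$, and number the runs so that $l_1\ge l_2\ge\cdots$. In each run we may add laps, or remove up to $l_j$ laps, and still have an accepting walk.

If $r\le1$, then (a) holds, possibly with an empty interval.

If $r=2$, then $L_1,L_2<\lcm(c_1,c_2)$, since otherwise that many steps could be transferred from one run to the other. So (b) holds.

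If $r\ge3$, the numbers $ac_1+bc_2$ with $0\le a\le l_1$ and $0\le b\le l_2$ are pairwise incongruent modulo $c_3$. Indeed, if $(a-a')c_1+(b-b')c_2=tc_3$ with $t\ge0$ and $(a,b)\ne(a',b')$, then changing the first three lap counts by $a'-a$, $b'-b$ and $t$ gives a second accepting walk of length $n$. Therefore $(l_2+1)^2\le c_3\le q$, and
\[
\sum_{j\ge2}L_j\le(l_2+1)\sum_{j\ge2}c_j\le q^{3/2}.
\]
The first run now gives (a).\qed
\end{proof}

\begin{lemma}\label{lem:fw}
Suppose a word has period $a\le q$ on an interval $I$ and period $b\le q$ on an interval $I'$, where $\abs{I\cap I'}\ge2q$. Then it has period $\gcd(a,b)$ on $I\cup I'$.
\end{lemma}
\begin{proof}
By Fine and Wilf \cite{FW}, a word of length at least $a+b$ with periods $a$ and $b$ has period $\gcd(a,b)$. Apply this on $I\cap I'$. The intersection contains a full period of each interval, so the smaller period extends to both, and then to their union.\qed
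\end{proof}

\paragraph{Proof of \Cref{thm:triangle}.}
Call the words $x_1,x_2,x_3$, and let $w$ be their track, of length $n$. We may assume $n\ge22Q$, since $A_N(w)\le n+1$. Let \emph{pair $i$} be the track of the two words other than $x_i$. Apply \Cref{lem:runs} to each pair, and call the one or two resulting intervals the \emph{$i$-intervals}.

Call an interval $I$ \emph{good} if $\abs I\ge7Q$ and each of the three words has a period at most $q$ on $I$. For each $i$, a good interval $I$ meets some $i$-interval in at least $2q$ positions. Let $c_i$ be the period of that $i$-interval. By two applications of \Cref{lem:fw}, $x_1$ has period $\gcd(c_2,c_3)$ on $I$, and similarly for $x_2$ and $x_3$. Hence $w$ has period
\begin{equation}\label{eq:median}
p=\lcm\bigl(\gcd(c_1,c_2),\gcd(c_1,c_3),\gcd(c_2,c_3)\bigr)
\end{equation}
on $I$. Each prime power dividing $p$ divides at least two of the $c_i$. So $p^2$ divides $c_1c_2c_3$, and $p\le Q$. In particular, if a good interval omits only $O(Q)$ positions, then a path with one cycle of length $p$ attached shows that $A_N(w)=O(Q)$.

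Let $I_0=[3Q+1,n-3Q]$. We are done if $I_0$ is good, so assume that $x_3$, say, has no period at most $q$ on $I_0$. Then pairs $1$ and $2$ both fall under case (b). For $i=1,2$, let $I_i$ and $I_i'$ be the left and right $i$-intervals, with periods $c_i$ and $c_i'$. Thus
\begin{equation}\label{eq:lcm}
\lcm(c_i,c_i')\ge n/4\qquad(i=1,2).
\end{equation}
Both $I_1\cap I_2'$ and $I_2\cap I_1'$ have fewer than $2q$ positions, or else \Cref{lem:fw} would give $x_3$ a period at most $q$ on $I_0$. So $I=I_1\cap I_2$ and $I'=I_1'\cap I_2'$ together omit at most $8q$ positions. On each of them, all three words have periods at most $q$. If one is shorter than $7Q$, then the other is good and omits $O(Q)$ positions, and again we are done.

It remains to treat the case where $I$ and $I'$ are both good. Then $w$ has periods $p,p'\le Q$ on them, given by \eqref{eq:median} for triples $(c_1,c_2,c_3)$ and $(c_1',c_2',c_3')$ with some $c_3,c_3'\le q$. Let $g=\gcd(p,p')$. A prime power dividing $g$ divides all but at most two of these six numbers. It therefore divides at least two of the four numbers
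\[
\gcd(c_1,c_1'),\quad\gcd(c_2,c_2'),\quad c_3,\quad c_3'.
\]
So $g^2$ divides their product. By \eqref{eq:lcm}, the first two are at most $4q^2/n$, whence
\begin{equation}\label{eq:gcd}
g\le4q^3/n\le4Q^2/n.
\end{equation}

We now lengthen the two periods without changing their greatest common divisor. For large $t$, the product of the primes in $(t,2t]$ is at least $2^t$. Put $Z=KQ\log(2q)$, where $K\ge3$ is a sufficiently large absolute constant. For $t=Z/p$ and for $t=Z/p'$, that product is at least $(2q)^K>2Z$. We can therefore choose a prime $m\nmid p'$ with $Z<mp\le2Z$, and then a prime $m'\nmid mp$ with $Z<m'p'\le2Z$. Then $\gcd(mp,m'p')=g$, and by \eqref{eq:gcd},
\begin{equation}\label{eq:big}
\lcm(mp,m'p')>Z^2/g>n.
\end{equation}

Write $w=u_0\alpha^au_1\beta^bu_2$ with $\abs\alpha=mp$, $\abs\beta=m'p'$, $u_1$ nonempty, and $\abs{u_0u_1u_2}=O(Z)$. Take a path labeled $u_0u_1u_2$, and attach disjoint cycles labeled $\alpha$ and $\beta$ at the two ends of $u_1$, omitting a cycle whose exponent is $0$. An accepting walk is determined by its lap counts, and by \eqref{eq:big} only $(a,b)$ gives length $n$. Hence $A_N(w)=O(Z)$.\qed

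\begin{remark}
The exponent $3/2$ is optimal. If $\alpha$ has no repeated letter, then $A_N(\alpha^j)=\abs\alpha$ for all large $j$ \cite{KH}. Let $x,y,z$ be high powers of such words, with periods $2t-1$, $2t$ and $2t+1$. These are pairwise coprime, so the pairs have complexity at most $q=2t(2t+1)$, while the triple has complexity $(2t-1)2t(2t+1)\sim q^{3/2}$.
\end{remark}

A linear inequality for entropy remains true when every term is conditioned on one more variable. For automatic complexity this is false.

\begin{corollary}\label{cor:norel}
There is a constant $C$ such that for all words $x,y,z$ of equal length,
\[
A_N(x\#y\#z)^8\le C\bigl(A_N(x\#y)\,A_N(x\#z)\,A_N(y\#z)\bigr)^5.
\]
No constant makes this true with all four terms conditioned on an arbitrary word $v$. In fact, for each integer $N>16$ there are words with
\begin{gather*}
A_N(x\#y\mid v)=A_N(x\#z\mid v)=A_N(y\#z\mid v)=N,\\
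A_N(x\#y\#z\mid v)=N^2.
\end{gather*}
\end{corollary}
\begin{proof}
Let $A$ be the complexity of the triple and $q_1\le q_2\le q_3$ those of the pairs. Any two pairs cover all three words, so the product construction gives $A\le q_1q_2$. By \Cref{thm:triangle}, $A^3=O(q_3^5)$. Thus $A^8=A^5A^3=O((q_1q_2q_3)^5)$.

For the second part, let $k=4$ and
\[
F(S\mid T)=N^{\lceil\abs{S\setminus(T\cup\{4\})}/2\rceil}.
\]
This is a conditional form of an example in \cite{Drucker}. It is admissible because $j\mapsto\lceil j/2\rceil$ is nondecreasing, subadditive, and zero at $0$. Apply \Cref{thm:exact} and take $(x,y,z,v)=(x_1,x_2,x_3,x_4)$.\qed
\end{proof}

\paragraph{Conclusion and future work.}
With nonempty conditions, the linear inequalities for $\log A_N$ are exactly the consequences of \Cref{def:table}, while unconditional complexity satisfies more. Three questions remain. First, we have not classified the inequalities that involve unconditional terms. In particular, can the ratio $5/8$ of the exponents in \Cref{cor:norel} be brought arbitrarily close to $1/2$, its value for entropy? Second, does \Cref{thm:exact} hold when entries between $2$ and $2^k$ are allowed? Third, can the words in \Cref{thm:binary} be taken to have length polynomial in the entries of $F$? This would extend \Cref{cor:linear} to error terms $o(\log n)$ depending on the length, which our proof does not cover.

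\begin{thebibliography}{99}
\bibitem{Armstrong} Armstrong, W.W.: Dependency structures of data base relationships. In: Information Processing 74, pp. 580--583. North-Holland (1974)
\bibitem{Drucker} Drucker, A.: Multitask efficiencies in the decision tree model. In: 24th IEEE Conference on Computational Complexity, pp. 286--297 (2009). arXiv:0808.2662
\bibitem{Enflo} Enflo, P.: On the nonexistence of uniform homeomorphisms between $L_p$-spaces. Ark. Mat. \textbf{8}, 103--105 (1969)
\bibitem{FW} Fine, N.J., Wilf, H.S.: Uniqueness theorems for periodic functions. Proc. Amer. Math. Soc. \textbf{16}, 109--114 (1965)
\bibitem{HRSV} Hammer, D., Romashchenko, A., Shen, A., Vereshchagin, N.: Inequalities for Shannon entropy and Kolmogorov complexity. J. Comput. System Sci. \textbf{60}, 442--464 (2000)
\bibitem{Hou} Hou, F.: Complete bipartite embeddings, lattice non-embeddability, and non-Euclidean powers of information distance. arXiv:2609.38919 (2026)
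\bibitem{Hutter} Hutter, M.: Properties of algorithmic information distance. arXiv:2507.21988 (2025)
\bibitem{HK} Hyde, K., Kjos-Hanssen, B.: Nondeterministic automatic complexity of overlap-free and almost square-free words. Electron. J. Combin. \textbf{22}(3) (2015). arXiv:1402.3856
\bibitem{KHinc} Kjos-Hanssen, B.: An incompressibility theorem for automatic complexity. Forum Math. Sigma \textbf{9} (2021). arXiv:1908.10843
\bibitem{KH} Kjos-Hanssen, B.: Conditional automatic complexity and its metrics. arXiv:2308.16292 (2023)
\bibitem{KL} Kleidman, P., Liebeck, M.: The Subgroup Structure of the Finite Classical Groups. Cambridge University Press (1990)
\bibitem{Matus} Mat\'u\v{s}, F.: Infinitely many information inequalities. In: IEEE International Symposium on Information Theory, pp. 41--44 (2007)
\bibitem{NT} Naumov, P.G., Tao, J.: The budget-constrained functional dependency. arXiv:1507.05964 (2015)
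\bibitem{SW} Shallit, J., Wang, M.-W.: Automatic complexity of strings. J. Autom. Lang. Comb. \textbf{6}(4), 537--554 (2001)
\end{thebibliography}

\section*{Appendix}

\paragraph{Proof of \Cref{lem:group}.}
We use three standard facts. For $m\ge5$, the group $\Alt(m)$ is simple of order $m!/2\ge m^2$, and each of its transitive actions has one point or at least $m$ points. A normal subgroup of a product of nonabelian simple groups is a product of some of the factors. A permutation that commutes with a transitive group and fixes one point is the identity.

Let $G$ be the whole product. We use induction on the number of factors, the case $D=\emptyset$ being trivial. Choose $e\in D$. The product of the other factors permutes the $G_e$-orbits transitively, so these orbits all have the same size, which exceeds $1$. Let $D'$ be the set of those $f\in D\setminus\{e\}$ for which $G_f$ maps every $G_e$-orbit to itself. By induction, the number of orbits is at least $\prod_{f\in D\setminus(D'\cup\{e\})}m_f$. It remains to show that an orbit $\Delta$ satisfies
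\begin{equation}\label{eq:orbit}
\abs\Delta\ge m_e\prod_{f\in D'}m_f.
\end{equation}

Let $L=\prod_{f\in D'}G_f$. The kernel of its action on $\Delta$ is a product of factors, so it is normal in $G$. It fixes a point of $\Omega$, and hence fixes all of $\Omega$. Since $D'\subseteq D$, this kernel is trivial. Moreover, $L$ commutes with $G_e$, which is transitive on $\Delta$. So every $L$-orbit in $\Delta$ has size $\abs L$.

The group $G_e$ permutes these $L$-orbits transitively. If there is more than one, there are at least $m_e$, and then $\abs\Delta\ge m_e\abs L$, which gives \eqref{eq:orbit}.

Otherwise $L$ is transitive on $\Delta$ and $\abs\Delta=\abs L$. The simple group $G_e$ acts faithfully on $\Delta$ and commutes with $L$, so also $\abs\Delta=\abs{G_e}$. Therefore
\[
\abs\Delta^2=\abs{G_e}\,\abs L\ge m_e^2\prod_{f\in D'}m_f^2,
\]
and \eqref{eq:orbit} holds in this case too.\qed

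\end{document}
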